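# NOTE ON THE HARDNESS OF APPROXIMATING THE NEAREST INTEGRAL BASES OF A PAIR OF POLYMATROIDS

Claude

*Autonomous unpublished manuscript*

**Abstract** This note shows that the nearest pair problem for two polymatroids, which is efficiently solvable over the reals, admits no constant-factor approximation over the integers unless P = NP.

K. Murota proved that a universal pair of bases minimizes the $f$-divergence for every smooth strictly convex $f$. He remarked that his theorem does not apply to integral bases.

We consider two integral polymatroids of equal rank on $n$ elements, with positive bases. Let $f$ be strictly convex and twice continuously differentiable, with $f(1)=0$. The following holds for the problem of finding integral bases of least $f$-divergence.

- (1) Approximation within any constant factor is NP-hard.
- (2) If $f''(1)>0$, as for the Kullback-Leibler divergence, a factor $(\log n)^{1/2-\varepsilon}$ is impossible in polynomial time unless NP has randomized quasi-polynomial algorithms.
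- (3) For the $\alpha$-divergences with $-1\le\alpha\le1$, rounding a universal pair gives a factor $O(n)$.

Both lower bounds already hold for the supply and demand vectors of an integral maximum flow.

## 1. Introduction

Let $N$ be a capacitated network whose source set $S^+$ and sink set $S^-$ are both identified with an $n$-element set $E$. A flow has a supply vector $s^+$ and a demand vector $s^-$ in $\mathbf R^E$. N. Megiddo [16] studied maximum flows in which each of these vectors is as even as possible, and S. Fujishige [8] extended this to polymatroids. K. Murota [17] asked instead that the two vectors be close to each other. For positive vectors he measured closeness by

$$D(x,y)=\sum_{e\in E}g(x(e),y(e)),\qquad g(u,v)=u\,f(v/u).\tag{1.1}$$

Unless otherwise stated, $f$ is a fixed, strictly convex, twice continuously differentiable function of $t>0$ with $f(1)=0$. Then $D(x,y)\ge0$ whenever $x(E)=y(E)$. The main examples are the $\alpha$-divergences $D_\alpha$, given by

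$$f_{-1}(t)=-\log t,\qquad f_\alpha(t)=\tfrac{4}{1-\alpha^2}\bigl(1-t^{(1+\alpha)/2}\bigr)\ \ (|\alpha|<1),\qquad f_1(t)=t\log t .$$

They include the Kullback-Leibler divergence and the Hellinger distance, and all have $f_\alpha''(1)=1$.

The theorem of [17] says that, for two polymatroids with positive bases, the pairs of real bases minimizing $D$ are the universal pairs of [18], whatever $f$ is. These pairs also maximize lexicographically the increasingly sorted vector of ratios $x(e)/y(e)$, and they can be computed efficiently. An earlier statistical counterpart is the least favourable pair of Huber and Strassen [11]; see [2] for a recent development. Remark 2 of [17] sets the integer versions aside. We study them here.

Suppose that $N$ has integer capacities and that all its maximum flows have positive supply and demand vectors.

**Problem IN1**: Minimize $D(s^+,s^-)$ over the integral maximum flows of $N$;

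**Problem IN2**: Minimize the *deficit* $1-\min_e s^+(e)/s^-(e)$ over the same flows.

The second problem is the first stage of the lexicographic problem. For the polymatroid versions, let $\rho_1,\rho_2$ be integral polymatroid rank functions on $E$, given by oracles. Suppose that $\rho_1(E)=\rho_2(E)$ and that the base polyhedra $B(\rho_1),B(\rho_2)$ consist of positive vectors.

**Problem IM1**: Minimize $D(x,y)$ over integral $x\in B(\rho_1)$, $y\in B(\rho_2)$;

**Problem IM2**: Minimize $1-\min_e x(e)/y(e)$ over the same pairs.

Several neighbouring integer problems are solvable in polynomial time. If one base is fixed, IM1 is separable convex minimization over a polymatroid [10]; see [7] for the integral theory of lexicographically optimal bases. Whether the optimum of IM1 is zero is decided by polymatroid intersection. The closest work on pairs of integral bases is that of Lendl, Peis and Timmermans [15] and Iwamasa and Takazawa [12]. They solve problems with a lower bound on $\sum_e\min(x(e),y(e))$ and show that some variants are NP-hard. On the other hand, prescribing a ratio $x(e)/y(e)=2$ resembles matroid parity [13], so exact solution may be expected to be hard. We know of no earlier inapproximability result for the four problems above.

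This note shows that no constant factor is attainable for any of them unless P = NP (see §2).

## 2. Result

An algorithm has *factor* $A$ if it always returns a solution of value at most $A$ times the integral optimum.

Let $E$ be partitioned into blocks $J$. Let $w(e)$ and $\sigma_J\le w(J)$ be nonnegative integers. We call

$$\rho(S)=|S|+\sum_J\min\bigl(\sigma_J,\;w(S\cap J)\bigr)$$

a *partition polymatroid*. Its bases are the vectors $x$ with $1\le x(e)\le1+w(e)$ for all $e$ and $x(J)=|J|+\sigma_J$ for all $J$.

**Theorem.**

(a) *For every constant $A$, it is NP-hard to approximate IN1, IN2, IM1 or IM2 within factor $A$.*

(b) *Let $0<\varepsilon<1/2$, and for IN1 and IM1 assume $f''(1)>0$. None of the four problems has a polynomial-time algorithm with factor $(\log n)^{1/2-\varepsilon}$, unless every problem in NP has a bounded-error randomized algorithm running in time $2^{(\log m)^{O(1)}}$ on inputs of size $m$.*

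(c) *For fixed $\alpha\in[-1,1]$ and $D=D_\alpha$, IM1 has a polynomial-time algorithm with factor $O(n)$.*

*Parts (a) and (b) hold for acyclic networks with capacities at most $n$, and for pairs of partition polymatroids.*

The idea of the lower bounds is as follows. When $f''(1)>0$, a discrepancy of one unit at an element of size $y$ costs about $1/y$. Real bases can divide this unit among many small elements, but integral bases cannot. To place many units cheaply, they must therefore have many large components at the same time. Lemma 1 turns this into a question of concentrating a flow, and Lemmas 2 and 3 show that the question is hard.

### From layered networks to polymatroids

A *layered network* $H$ consists of $\nu$ roots and layers $Z_0,\dots,Z_L$, each with at least $\nu$ vertices. Its arcs go from the roots to $Z_0$ and from $Z_{j-1}$ to $Z_j$, and have capacities $c(a)\le1$. Put $Z=\bigcup_jZ_j$.

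A *routing* gives nonnegative weights to directed paths that start at roots and end anywhere. The total weight must be at most $1$ at each root and at most $c(a)$ on each arc $a$. The *load* $\xi(z)$ is the weight of the paths containing $z$. Equivalently, a routing is described by arc flows within the capacities, with at most $1$ leaving each root and with outflow at most inflow at each $z\in Z$.

A vertex $z\in Z$ is *heavy* if $\xi(z)\ge1/L$. We call $H$

- *concentrated* if some routing has load at least $1/2$ at $L\nu$ vertices of $Z$;
- *diffuse* if every routing satisfies $\sum_{z\text{ heavy}}\xi(z)\le2\nu$.

**Lemma 1.** *Let $M\ge L^2$ be an even integer such that all $Mc(a)$ are integers. Put $k=L\nu$ and $\theta=L/(16M)$. In time polynomial in $M$ and the size of $H$, one can construct partition polymatroids $\rho,\rho'$ on a set $E_0$ with $\rho(E_0)-\rho'(E_0)=k$ and with the following properties.*

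(i) *If $H$ is concentrated, there are integral $x\in B(\rho)$, $y\in B(\rho')$ such that $x-y$ is the characteristic vector of a set of $k$ elements, each having $y(e)\ge M/2$.*

(ii) *If $H$ is diffuse, all integral $x\in B(\rho)$, $y\in B(\rho')$ satisfy*

$$\sum\{x(e)-y(e)\mid x(e)>(1+\theta)y(e)\}\ \ge\ k/2.\tag{2.1}$$

**Proof:** Replace each arc $a$ by $Mc(a)$ parallel unit arcs. Add a terminal $t$, with $M$ unit arcs from each root to $t$. Add $|\delta^-z|+1$ unit arcs from each $z\in Z$ to $t$. Here $\delta^-$ and $\delta^+$ denote the sets of entering and leaving unit arcs. Let $E_0$ consist of $Z$ and all unit arcs.

Give each unit arc two values $\varphi^+(a),\varphi^-(a)\in\{0,1\}$, to be read as the flow at its tail and at its head. Require

$$\varphi^+(\delta^+q)=M\quad\text{for each root }q,\qquad\varphi^-(\delta^-t)=M\nu+k,$$

and put

$$x(a)=2-\varphi^+(a),\quad x(z)=1+\varphi^+(\delta^+z),\qquad y(a)=2-\varphi^-(a),\quad y(z)=1+\varphi^-(\delta^-z).$$

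The resulting vectors $x$ are exactly the integral bases of a partition polymatroid $\rho$. Its blocks are the sets $\delta^+q$, with $\sigma=|\delta^+q|-M$, and the sets $\{z\}\cup\delta^+z$, with $\sigma=|\delta^+z|$. The weights are $w(a)=1$ and $w(z)=|\delta^+z|$.

In the same way, the vectors $y$ are the integral bases of a partition polymatroid $\rho'$ with blocks $\{z\}\cup\delta^-z$ and $\delta^-t$. The last requirement is feasible because $|\delta^-t|\ge M\nu+|Z|\ge M\nu+k$.

For an arc as well as for a vertex, $x(e)-y(e)$ is the net amount of flow created at $e$. Hence $x(E_0)-y(E_0)=(M\nu+k)-M\nu=k$.

(i) Multiply the given routing by $M$, and send all unused supply and all surplus directly to $t$. This is a flow in which at least $M/2$ passes through each of $k$ chosen vertices. By the integrality theorem for flows with lower bounds, there is an integral flow with the same property. Every $z$ still has an unused arc to $t$. Add one unit on such an arc for each chosen vertex, and take the result as both $\varphi^+$ and $\varphi^-$.

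(ii) Call $e$ *steep* if $x(e)>(1+\theta)y(e)$, and *flat* if $y(e)<x(e)\le(1+\theta)y(e)$. Let $G_1$ and $G_2$ be the sums of $x(e)-y(e)$ over the steep and the flat elements, respectively. Then $G_1+G_2\ge k$. Suppose $G_1<k/2$, so that $G_2>k/2>G_1$.

By integrality, a flat element has $y(e)\ge1/\theta=16M/L>2$. It is therefore a vertex.

Decompose $(\varphi^+,\varphi^-)$ into unit paths. Each path starts at a root or where flow is created, and ends at $t$ or where flow is lost. There are $G_1+G_2\le2G_2$ paths that do not start at roots. Let $I_0(z)$ count the root paths entering $z$, and let $I_1(z)$ count the other paths entering $z$. Then

$$y(z)=1+I_0(z)+I_1(z),\qquad\sum_zI_1(z)\le2(L+1)G_2 .$$

The root paths, restricted to $H$ and weighted by $1/M$, form a routing with loads $I_0(z)/M$.

If a flat vertex $z$ is heavy for this routing, then $I_0(z)\ge1$, so $y(z)\le2I_0(z)+I_1(z)$. If it is not heavy, then $1+I_0(z)\le2M/L\le y(z)/2$, so $y(z)\le2I_1(z)$. Since $H$ is diffuse,

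$$G_2\le\theta\sum_{z\text{ flat}}y(z)\le\theta\bigl(4M\nu+4(L+1)G_2\bigr)\le\frac k4+\frac{G_2}2 .$$

This contradicts $G_2>k/2$. $\square$

### Two families of layered networks

A *projection game* consists of a bipartite graph with sides $U,V$, a label set $\Sigma$, and a map $\pi_{uv}:\Sigma\to\Sigma$ for each edge $uv$. A labelling satisfies $uv$ if $\pi_{uv}$ takes the label of $u$ to that of $v$. We use the following form of the PCP theorem [1] and the parallel repetition theorem [19], obtained from the regular formulas of [6].

> There is a constant $0<\gamma\le1$ with the following property. Given a 3-CNF formula of size $m$ and an integer $r\ge1$, one can construct in time $m^{O(r)}$ a projection game with $|\Sigma|=7^r$, with degree $3^r$ on $U$ and degree $5^r$ on $V$. If the formula is satisfiable, some labelling satisfies all edges. Otherwise no labelling satisfies more than a fraction $\beta=2^{-\gamma r}$ of them.

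Replace each $u$ by $3^r$ copies, each $v$ by $5^r$ copies, and each edge by all edges between the copies of its ends. Choosing a random copy of each vertex shows that the bound $\beta$ is preserved. We may thus assume that $|U|=|V|$ and that the graph is regular of degree $\Delta=15^r$.

Suppose the formula is unsatisfiable. Let $p(u,a)$ and $q(v,b)$ be nonnegative numbers such that $\sum_ap(u,a)\le P$ for every $u$, and such that the mean over $v$ of $\sum_bq(v,b)$ is at most $R$. Then, for a uniformly random edge $uv$,

$$\mathbf E_{uv}\sum_ap(u,a)\min\bigl(1,\,q(v,\pi_{uv}(a))\bigr)\le2P\sqrt{R\beta}.\tag{2.2}$$

This is the usual list-decoding argument. Assume $P,R>0$ and put $T=\sqrt{R/\beta}$. The vertices $v$ with $\sum_bq(v,b)>T$ meet at most a fraction $R/T$ of the edges, so they contribute at most $PR/T$. Now label independently each $u$ by $a$ with probability at least $p(u,a)/P$, and each remaining $v$ by $b$ with probability at least $q(v,b)/T$. The expected fraction of satisfied edges is at most $\beta$, so the remaining contribution is at most $PT\beta$.

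Both families use the layered product of Dinur, Guruswami, Khot and Regev [3]. Take $L$ games for the same formula. The $j$th has parameters $r_j,\Delta_j,\beta_j$ and sides $U_j,V_j$. The sets of *points*

$$W_j=V_1\times\dots\times V_j\times U_{j+1}\times\dots\times U_L\qquad(j=0,\dots,L)$$

all have the same size $\nu$. A vertex of $Z_j$ is a point of $W_j$ together with labels for its coordinates $\max(j,1),\dots,L$. We say that it lies *over* this point. The roots are the points of $W_0$. Each root has an arc of capacity $1$ to every vertex of $Z_0$ over it.

A *step* takes a vertex of $Z_{j-1}$ to a vertex of $Z_j$. It replaces the $j$th coordinate $u$ by a neighbour $v$, replaces its label $a$ by $\pi_{uv}(a)$, and discards the label of coordinate $j-1$ if there is one.

If the formula is satisfiable, fix satisfying labellings, and call a vertex *true* if it carries their labels. Exactly one true vertex lies over each point, and steps take true vertices to true vertices.

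**Lemma 2.** *For each fixed $L\ge2$ there are an integer $C$ and a polynomial-time construction of a layered network $H$ from a formula, with all capacities multiples of $1/C$. The network is concentrated if the formula is satisfiable, and diffuse otherwise.*

**Proof:** Put $P_j=\Delta_1\cdots\Delta_j$, with $P_0=1$, and $\Lambda_j=(j+1)LP_j$. Choose the constants $r_1,\dots,r_L$ in turn so that

$$\beta_j\le1/(4\Lambda_{j-1}^2L^3).$$

The arcs from $Z_{j-1}$ to $Z_j$ are the steps, each with capacity $1/\Delta_j$. We may take $C=P_L$.

If the formula is satisfiable, saturate all arcs that leave true vertices and all arcs from roots to true vertices. Every true vertex then has load $1$.

Suppose the formula is unsatisfiable, and fix a routing. Each layer has at most $L\nu$ heavy vertices. The vertices over a given point of $W_j$ can be reached from at most $P_j$ roots, so at most $LP_j$ of them are heavy.

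Call a vertex *marked* if it is heavy or can be reached from a heavy vertex. At most $\Lambda_j$ marked vertices lie over any point of $W_j$. This follows by induction on $j$. Indeed, arcs arrive from $\Delta_j$ points of $W_{j-1}$, each vertex over such a point has one arc to a vertex over the given point, and $\Delta_j\Lambda_{j-1}+LP_j=\Lambda_j$.

We bound the total capacity of the arcs from marked vertices of $Z_{j-1}$ to heavy vertices of $Z_j$. Fix values $\tau$ for all coordinates except the $j$th. Among the vertices with these values:

- let $p(u,a)$ count the marked vertices of $Z_{j-1}$ whose $j$th coordinate is $u$, with label $a$;
- let $q(v,b)$ count the heavy vertices of $Z_j$ whose $j$th coordinate is $v$, with label $b$.

Let $R_\tau$ be the mean over $v$ of $\sum_bq(v,b)$. By (2.2), the capacity belonging to $\tau$ is at most $2|U_j|\Lambda_{j-1}\sqrt{R_\tau\beta_j}$. There are $\nu/|U_j|$ values of $\tau$, and the mean of $R_\tau$ is at most $L$. By concavity of the square root, the total capacity is at most

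$$2\nu\Lambda_{j-1}\sqrt{L\beta_j}\le\nu/L.$$

A path enters each of its heavy vertices, except possibly the first, through such an arc. Hence $\sum_{z\text{ heavy}}\xi(z)\le\nu+L\cdot\nu/L=2\nu$. $\square$

The parameters $r_j$ in Lemma 2 grow exponentially with $j$. To obtain a polylogarithmic factor we use equal parameters, mix the coordinates already passed, and keep only a random sample of the arcs. Sampling is a familiar way of reducing the degree of a game (see [14]); here it has to control paths as well as single arcs.

**Lemma 3.** *Given a formula of size $m$ and an integer $L\ge\log m$, one can construct in randomized time $\exp(O(L^2\log L\log m))$ a layered network with capacities in $\{1,L^{-7}\}$. With probability tending to $1$ as $m\to\infty$, it is concentrated if the formula is satisfiable, and diffuse otherwise.*

**Proof:** Put $d=L^7$. Use the same game in all $L$ coordinates, with $r=\lceil2L\gamma^{-1}\log_2d\rceil$. Then $\beta\le d^{-2L}$, $\Delta\ge d$, $\nu=|U|^L$, and

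$$\log|Z|=O(L^2\log L\log m)=O(L^3\log L).\tag{2.3}$$

A *candidate arc* from $Z_{j-1}$ to $Z_j$ is a step followed by an arbitrary replacement of the first $j-1$ coordinates, which then carry no labels. Each vertex of $Z_{j-1}$ has $d_j=\Delta|U|^{j-1}$ outgoing candidate arcs. Keep each of them independently with probability $d/d_j$, and give it capacity $1/d$.

Suppose the formula is satisfiable. The candidate arcs between the true vertices of $Z_{j-1}$ and $Z_j$ form a $d_j$-regular bipartite graph. Put $\eta=1/(4L)$. By Chernoff's bound, after sampling all degrees in these graphs lie in $[(1-\eta)d,(1+\eta)d]$, except with probability at most $4L\nu\exp(-L^5/48)$. This tends to zero by (2.3).

Put $\lambda=(1-\eta)/(1+\eta)$. Send one unit from each root to its true vertex. Send $\lambda^{j-1}/((1+\eta)d)$ along each kept arc between true vertices of $Z_{j-1}$ and $Z_j$. A true vertex of $Z_j$ receives at least $\lambda^j$ and sends at most $\lambda^j$. Since $\lambda^L\ge1-2\eta L=1/2$, the network is concentrated.

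Suppose now that the formula is unsatisfiable. Call $X\subseteq Z_i$ *admissible* if, for each value of the coordinates $i+1,\dots,L$, at most $L|U|^i$ vertices of $X$ have that value. In particular $|X|\le L\nu$. The heavy vertices of $Z_i$ form an admissible set in every routing. Indeed, a path up to $Z_i$ preserves these coordinates, and only $|U|^i$ roots have a given value of them.

Fix $i<j$ and admissible sets $X\subseteq Z_i$ and $Y\subseteq Z_j$. The expected number of kept paths from $X$ to $Y$ is

$$\mu=d^{\,j-i}\sum_{z\in X}\Pr\bigl[\text{a uniform random walk from }z\text{ along candidate arcs meets }Y\bigr].$$

Fix values $\tau$ for the coordinates $j+1,\dots,L$. Among the vertices with these values:

- let $|U|^{j-1}p(u,a)$ count those of $X$ whose $j$th coordinate is $u$, with label $a$;
- let $|U|^{j-1}q(v,b)$ count those of $Y$ whose $j$th coordinate is $v$, with label $b$.

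By admissibility, (2.2) applies with $P=R=L$.

A walk from a vertex counted in $p(u,a)$ keeps $u$, $a$ and $\tau$ until its last arc. That arc chooses a uniform neighbour $v$ of $u$ and, independently, uniform values for the first $j-1$ coordinates. Given $v$, the walk thus ends in $Y$ with probability at most $\min(1,q(v,\pi_{uv}(a)))$. Summing over the $|U|^{L-j}$ values of $\tau$ gives

$$\mu\le d^L\cdot|U|^{L-j}\cdot|U|^j\cdot2L\sqrt{L\beta}\le2L^{3/2}\nu .$$

Put $\ell=L^5\nu$. Arc-disjoint paths are kept independently. As in the disjointness lemma of [5], the probability that $\ell$ arc-disjoint paths from $X$ to $Y$ are kept is therefore at most

$$\mu^\ell/\ell!\le(e\mu/\ell)^\ell\le e^{-\ell}$$

for large $m$. By (2.3), the number of choices of $(i,j,X,Y)$ is at most

$$(L+1)^2(|Z|+1)^{2L\nu}=\exp(O(\nu L^4\log L)).$$

So, with probability tending to $1$, no choice has $\ell$ such paths. Assume this is the case.

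By Menger's theorem, for each choice there are fewer than $\ell$ arcs meeting all paths from $X$ to $Y$. In any routing, the paths that are heavy in both $Z_i$ and $Z_j$ then have total weight at most $\ell/d=\nu/L^2$. A path with $s$ heavy vertices satisfies $s\le1+\binom s2$. Consequently

$$\sum_{z\text{ heavy}}\xi(z)\le\nu+\binom{L+1}2\frac\nu{L^2}\le2\nu.\qquad\square$$

### Proof of the Theorem

All our pairs have equal totals, so subtracting $f'(1)(t-1)$ from $f$ does not change $D$. We may therefore assume $f'(1)=0$, so that $g\ge0$. For $s>0$ put

$$h_1(s)=g(1+s,1)/s,\qquad h_2(s)=g(1,1+s)/s,\qquad h=h_1+h_2.$$

By strict convexity, $h_1$ and $h_2$ are positive and nondecreasing. Moreover $h(s)/s\to f''(1)$ as $s\to0$. For $u>v$ and $s=(u-v)/v$, homogeneity gives

$$g(u,v)=(u-v)h_1(s),\qquad g(v,u)=(u-v)h_2(s).\tag{2.4}$$

*The instance.* Apply Lemma 1 to a layered network $H$. On two disjoint copies of $E_0$, let $\rho_1=\rho\oplus\rho'$ and $\rho_2=\rho'\oplus\rho$. These are partition polymatroids of equal rank. An integral pair of their bases amounts to two integral pairs $(x,y)$ and $(\bar x,\bar y)$ in $B(\rho)\times B(\rho')$. Its divergence is $D(x,y)+D(\bar y,\bar x)$.

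To realize the instance by a network, take a hub $o$, a source $e^+$ for each element, and a vertex $o_J$ for each block of $\rho_1$. For $e\in J$, introduce arcs $e^+\to o$ of capacity $1$ and $e^+\to o_J$ of capacity $w(e)$. Introduce also $o_J\to o$ of capacity $\sigma_J$. Join $o$ to the sinks by the mirror image of this construction for $\rho_2$.

The maximum flows are those that saturate all arcs at $o$. The pairs $(s^+,s^-)$ of the integral ones are exactly the integral pairs of bases. The network is acyclic and its capacities are at most $n$. It thus suffices to treat IM1 and IM2.

*The gap.* By Lemma 1 and (2.4):

- if $H$ is concentrated, some integral pair has divergence at most $k\,h(2/M)$ and deficit at most $2/M$;
- if both $(x,y)$ and $(\bar x,\bar y)$ satisfy (2.1), as they must when $H$ is diffuse, then the divergence is at least $(k/2)h(\theta)$ and the deficit exceeds $\theta/(1+\theta)\ge\theta/2$.

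An algorithm with factor $A$ therefore distinguishes concentrated from diffuse networks, provided that

$$h(\theta)>2A\,h(2/M)\quad\text{(for IM1)},\qquad L>64A\quad\text{(for IM2)}.\tag{2.5}$$

We need only test whether both halves of its output satisfy (2.1). No evaluation of $f$ is required.

(a): Choose an integer $K>2A$, put $L=32K$, and use Lemma 2. The second condition of (2.5) holds. Let $M_i=2CL^2K^i$ and $s_i=2/M_i$. For $M=M_i$ with $i\ge1$ we have $\theta=Ks_i=s_{i-1}$.

If the first condition of (2.5) failed for all $i\ge1$, then $h(s_i)\ge(2A)^{-i}h(s_0)$ for all $i$. This is impossible, because $h(s_0)>0$ and $h(s_i)=O(K^{-i})$. Some constant $M=M_i$ therefore satisfies (2.5), and the reduction runs in polynomial time.

(b): Use Lemma 3 with $L=\lceil(\log m)^{1/\varepsilon}\rceil$, and take $M=2L^9$. If $f''(1)>0$, then $h(\theta)/h(2/M)\sim L/32$ as $m\to\infty$. So (2.5) holds with $A=L/100$ for large $m$.

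The reduction takes quasi-polynomial time, and $\log n=O(L^{2+\varepsilon}\log L)$. Since $(2+\varepsilon)(1/2-\varepsilon)<1$, we have $(\log n)^{1/2-\varepsilon}\le L/100$ for large $m$.

(c): Compute a universal pair $(x,y)$, which minimizes $D$ over real bases ([17], Theorem and Remark 1). For each $e$, let $F_e$ be the set of $(u,v)$ such that $u$, $v$ and $u-v$ lie between the floor and the ceiling of $x(e)$, $y(e)$ and $x(e)-y(e)$, respectively. This is a triangle, a segment or a point, with integral vertices. Let $\hat g_e$ be an affine function agreeing with $g$ at these vertices.

The pairs of bases $(x',y')$ with $(x'(e),y'(e))\in F_e$ for all $e$ form a submodular flow polyhedron with integral data. To see this, let three arcs carrying $x'(e)$, $y'(e)$ and $x'(e)-y'(e)$ meet at a node for $e$. Such a polyhedron is integral, and a linear function can be minimized over it in polynomial time [4], [9]. Minimizing $\sum_e\hat g_e$ gives an integral pair with

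$$D(x',y')\le\sum_e\hat g_e(x(e),y(e)).$$

Up to constant factors depending on $\alpha$, the function $g(u,v)$ equals $(u-v)^2/\max(u,v)$. There is an extra factor $1+|\log(u/v)|$ when $\alpha=-1$ and $u>v$, or when $\alpha=1$ and $u<v$. All components of all bases are at least $1$.

If $|x(e)-y(e)|\ge1$, then each of $u$, $v$ and $u-v$ stays within a factor $2$ of its original value on $F_e$. Hence $\hat g_e(x(e),y(e))=O(g(x(e),y(e)))$.

If $|x(e)-y(e)|<1$, the vertices of $F_e$ with $u\ne v$ have $|u-v|=1$ and total barycentric weight $|x(e)-y(e)|$. Hence $\hat g_e(x(e),y(e))=O(|x(e)-y(e)|/y(e))$. Let $T$ be the set of elements with the same ratio as $e$; this ratio lies in $[1/2,2]$. By condition (b) of the theorem of [17], $x(T)$ and $y(T)$ are differences of rank values, and so are integers. Therefore

$$\frac{|x(e)-y(e)|}{y(e)}=\frac{|x(T)-y(T)|}{y(T)}\le\frac{(x(T)-y(T))^2}{y(T)}=O\bigl(g(x(T),y(T))\bigr)=O(D(x,y)).$$

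Summing over $e$ gives $D(x',y')=O(n)\,D(x,y)$. $\square$

## 3. Remarks

Remark 1: The instances in (b) do not depend on $f$. Over the reals a single pair is optimal for all $\alpha$-divergences; over the integers a single family of networks is hard for all of them.

Remark 2: Some smoothness at $t=1$ is necessary. For $f(t)=|t-1|$ we have $D(x,y)=2\rho_1(E)-2\sum_e\min(x(e),y(e))$, so IM1 is solved exactly by polymatroid intersection. On the other hand, the proof of (a) works whenever $h_1,h_2$ are positive and nondecreasing and $h(s)=O(s^\kappa)$ for some $\kappa>0$: take $K>2A$ with $K^\kappa>2A$. Thus, among the functions $|t-1|^p$, the case $p=1$ is solvable exactly, while for each $p>1$ every constant factor is NP-hard.

Remark 3: The statements on IN2 and IM2 concern the distance of the smallest ratio from $1$. The smallest ratio itself is approximated within a factor $4$ by the rounding in (c).

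Remark 4: The factor $n$ in (c) cannot be improved by comparison with the real minimum. On $n-1$ elements let $y(e)=1$ and $x(e)=1+z(e)$, where $z$ ranges over the unit simplex. On the last element let $x=n^2$ and $y=n^2+1$. The real minimum of $D_\alpha$ is $O(1/n)$, whereas the integral minimum is at least $g(2,1)$. The best polynomial-time factor for $D_\alpha$, between the bounds in (b) and (c), is not determined here.

Remark 5: Lemmas 2 and 3 also apply to a problem without integrality constraints, that of maximizing $\sum_z\xi(z)^2$ over routings with all loads at most $1$. The routings constructed for satisfiable formulas obey this bound and have value at least $L\nu/4$. In a diffuse network the value is at most $2\nu+(L+1)\nu/L\le4\nu$. It is therefore NP-hard to approximate within any constant factor the largest sum of squared vertex loads of a single-commodity flow, even in acyclic networks with unit vertex capacities.
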